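# The Optimal Query Complexity of Zeroth-Order-First-Order Bilevel Optimization under Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel-ZOFO (Shirkavand, Yu, He and Huang) trains a large backbone from function values and a small adapter from gradients. Its convergence theorem replaces the backbone dimension $d$ by an effective rank $r$. Once the penalty parameter is accounted for, that theorem uses $O(r\epsilon^{-7}\log(1/\epsilon))$ queries to reach an $\epsilon$-stationary point. We determine the optimal complexity, up to logarithms and for a fixed condition number. It is $\tilde\Theta(r\epsilon^{-5})$ with smooth sample losses, $\tilde\Theta(r\epsilon^{-7})$ with bounded variance alone, and $\tilde\Theta(r\epsilon^{-3})$ without noise. With smooth samples and a Hessian trace that is Lipschitz in the adapter, it is $\tilde\Theta(r\epsilon^{-4})$. One algorithm attains all these rates, and its number of gradient calls has no polynomial dependence on $r$ or $d$. The lower bounds cover all randomized algorithms and allow unlimited reuse of samples. They show that in bilevel problems the price of using function values is $\min\{d,r/\epsilon\}$, whereas in single-level problems it is $r$.

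## 1 Introduction

Zeroth-order (ZO) methods fine-tune language models with forward passes only. Classical bounds for these methods grow with the number of parameters. Malladi et al. [2] explained their practical success by showing that a low effective rank of the Hessian can take the place of the dimension.

Shirkavand, Yu, He and Huang [1] carried this idea to bilevel optimization. Their method updates the backbone by ZO steps and an adapter by first-order (FO) steps, using a penalized objective $G_\lambda$ with $\lambda=1/\epsilon$. Their main theorem gives the query count
$$O\big(\sigma_G^2\kappa^2r\epsilon^{-4}\log(\kappa/\epsilon)\big).\tag{1}$$
Here $\kappa$ is a condition number and $\sigma_G^2$ is the gradient variance of $G_\lambda$, which is of order $\lambda^2$. The proof also contributes the smoothness constant $\ell$ of $G_\lambda$, which is of order $\lambda$. In terms of the original losses, (1) is therefore of order $r\epsilon^{-7}\log(1/\epsilon)$.

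This raises a question: how many queries does the problem require, and does the effective rank play the same role as in single-level optimization?

### 1.1 Contributions

1. We give a faster ZO-FO method (Theorem 4.5). With bounded variance, it removes the factor $\kappa^2\log(\kappa/\epsilon)$ from the leading term of (1). With smooth samples, which the proof in [1] also invokes, it saves a further factor $\epsilon^{-2}$.
2. We remove the factor $r$ from the number of gradient calls.
3. We prove matching lower bounds (Theorem 4.6). For fixed $\kappa$, they are tight up to logarithms in the dimension, effective rank, accuracy, noise level and initial gap.
4. We identify when a low effective rank survives the bilevel structure. If the lower-level Hessian trace is $a$-Hölder in the adapter, the price of function values is $\min\{d,r\epsilon^{a-1}\}$.

The table shows the main cases for large $d$, fixed $\kappa$ and adapter dimension $O(r)$.

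| Setting | Total in [1] | Our values | Our gradients | Our lower bound on the total |
|---|---|---|---|---|
| No noise | $\tilde O(r\epsilon^{-3})$ | $O(r\epsilon^{-3})$ | $\tilde O(\epsilon^{-2})$ | $\tilde\Omega(r\epsilon^{-3})$ |
| Bounded variance | $\tilde O(r\epsilon^{-7})$ | $O(r\epsilon^{-7})$ | $\tilde O(\epsilon^{-6})$ | $\tilde\Omega(r\epsilon^{-7})$ |
| Smooth samples | $\tilde O(r\epsilon^{-7})$ | $O(r\epsilon^{-5})$ | $\tilde O(\epsilon^{-4})$ | $\tilde\Omega(r\epsilon^{-5})$ |
| Smooth samples, Lipschitz trace | $\tilde O(r\epsilon^{-7})$ | $O(r\epsilon^{-4})$ | $\tilde O(\epsilon^{-4})$ | $\tilde\Omega(r\epsilon^{-4})$ |

## 2 Related work

### 2.1 Zeroth-Order Methods under Low Effective Rank

Bounds governed by the Hessian spectrum appear in [2, 3]. Akiyama [4] analyzes the Gaussian estimator under a pointwise trace-norm bound. Peng, Tang and Jia [5] prove matching randomized bounds under a trace budget, with an upper bound that needs only a pointwise trace condition. Xia and Yuan [6] study lower bounds that are joint in dimension and accuracy. These works concern single-level problems, and our descent estimate (Lemma A.2) is in the spirit of [4, 5].

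For bilevel problems, Aghasi, Kwon and Ghadimi [7] obtain a fully ZO rate that is linear in the ambient dimension and of order $\epsilon^{-4}$ in our convention. Rando and Vaiter [8] give a single-loop method, also with dimension-dependent rates. We know of no effective-rank guarantee for bilevel problems other than [1].

### 2.2 First-Order Methods for Bilevel Optimization

Penalty methods were analyzed by Lu and Mei [9] and Kwon et al. [10]. Chen, Ma and Zhang [11] showed that the penalized value function has smoothness independent of $\lambda$. Kwon, Kwon and Lyu [12] reduced the variance by sharing samples between the two penalty terms. We use both ideas, together with a finite-difference auxiliary variable as in Yang, Xiao and Ji [13].

### 2.3 Lower Bounds

Gu, Wu and Yang [14] proved an $\Omega(\epsilon^{-6})$ bound for stochastic FO oracles in high dimension; see also [12, 15, 16]. From [14] we borrow the device of placing a bounded part of the objective in a narrow window of a lower-level variable.

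The usual chain construction [17] has a large Hessian trace, so we use a multiscale hidden path in polylogarithmic dimension. Multiscale hidden paths also underlie the fixed-dimension FO bounds of Ou, Paudice and Wang [18]. Our path is built so that a bounded perturbation controls each step, and we make each step as hard as finding a stationary point of a Gaussian field.

## 3 Bilevel Model and the Zeroth-Order-First-Order Method

### 3.1 Preliminaries and Notation

Let $\theta\in\mathbb R^d$ be the backbone and $p\in\mathbb R^{d'}$ the adapter. The upper and lower losses are $f=\mathbb Ef(\cdot;\xi)$ and $g=\mathbb Eg(\cdot;\xi)$. The problem is
$$\min_\theta\ \Phi(\theta):=f(\theta,p^*(\theta)),\qquad p^*(\theta):=\arg\min_p g(\theta,p).$$

A *query* names a point and a sample, which may be new or previously used. It returns the value or the $p$-gradient of $f(\cdot;\xi)$ or $g(\cdot;\xi)$. Gradients in $\theta$ are unavailable. Unmarked norms are Euclidean or operator norms.

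### 3.2 Bilevel Model

The penalized objective of [1] and its value function are
$$G_\lambda(\theta,p,s)=f(\theta,p)+\lambda\big(g(\theta,p)-g(\theta,s)\big),\qquad \Psi(\theta)=\min_p\max_sG_\lambda(\theta,p,s).$$
We track $s$ and the rescaled difference $v=\lambda(p-s)$. Define
$$\mathcal G(\theta,s,v;\xi)=\nabla f(\theta,s;\xi)+\lambda\big[\nabla g(\theta,s+v/\lambda;\xi)-\nabla g(\theta,s;\xi)\big].$$
Its blocks are $\mathcal G_\theta$ and $\mathcal G_p$, and omitting $\xi$ denotes the mean. Below, "SGD" means $T_0$ steps of size $1$ followed by steps of size $\kappa/(\kappa+t)$ for $t=1,\dots,T_1$, each with a fresh sample.

**Algorithm 1.** Set $\theta^0=0$ and $s^{-1}=0$. For $k=0,\dots,K-1$:

1. Obtain $s^k$ by SGD on $g(\theta^k,\cdot)$, started at $s^{k-1}$.
2. Obtain $v^k$ by projected SGD on $\{\|v\|\le\kappa\}$, started at $0$, with stochastic gradients $\mathcal G_p(\theta^k,s^k,v;\xi)$.
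3. Draw $B$ fresh samples and let
$$\hat G(\theta)=\frac1B\sum_{j=1}^B\Big(f(\theta,s^k;\xi_j)+\lambda\big[g(\theta,s^k+v^k/\lambda;\xi_j)-g(\theta,s^k;\xi_j)\big]\Big).$$
4. Draw independent $z_1,\dots,z_N\sim\mathcal N(0,I_d)$ and set
$$\theta^{k+1}=\theta^k-\frac\zeta N\sum_{i=1}^N\frac{\hat G(\theta^k+\alpha z_i)-\hat G(\theta^k-\alpha z_i)}{2\alpha}\,z_i .$$

Return $(\hat\theta,\hat s)=(\theta^k,s^k)$ for a uniformly random $k<K$.

## 4 Theoretical guarantees

We rescale the losses so that their regularity constants are at most one. Fix exponents $a,b\in[0,1]$.

**Assumption 4.1.**

- The functions $f,g$ are $C^2$, with $\|\nabla^2f\|,\|\nabla^2g\|,\|\nabla_pf\|\le1$. The Hessian $\nabla^2g$ is $1$-Lipschitz in $p$, and $\nabla^2_{pp}g\succeq I/\kappa$.
- We have $\Phi(0)-\inf\Phi\le\Delta$ and $\|p^*(0)\|\le R_0$, where $R_0\ge1$.
- Sample gradients are unbiased, have variance at most $\sigma^2$, and are $\bar L$-Lipschitz for some finite $\bar L$.
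- The noise $n_\xi=\nabla g(\cdot;\xi)-\nabla g$ satisfies $\mathbb E\|n_\xi(\theta,p)-n_\xi(\theta,p')\|^2\le4\sigma^2\|p-p'\|^{2b}$.

The constant $\bar L$ affects only the radius $\alpha$ and may be arbitrarily large. For $b=0$ the last condition is automatic; this is the *bounded variance* case. For $b=1$ it holds after enlarging $\sigma$ to $\max\{\sigma,\bar L\}$; this is the *smooth samples* case. The bound on $\nabla_pf$ is standard [10, 11, 14]. It is not listed in [1], which imports the passage from $G_\lambda$ to $\Phi$ from [9].

**Definition 4.2.** A random point $\hat\theta$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(\hat\theta)\|\le\epsilon$.

**Assumption 4.3.** For some $r\ge1$ and all $\theta,p,p'$,
$$\operatorname{tr}\nabla^2_{\theta\theta}f(\theta,p)\le r,\qquad \big|\operatorname{tr}\nabla^2_{\theta\theta}g(\theta,p)-\operatorname{tr}\nabla^2_{\theta\theta}g(\theta,p')\big|\le r\min\{1,\|p-p'\|\}^a .$$

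The case $a=0$ follows from the effective-rank assumption of [1], taken with $r$ independent of $\lambda\ge1$. That assumption bounds $\nabla^2G_\lambda$ by a positive semidefinite matrix of trace at most $(1+2\lambda)r$. In the $\theta\theta$ block, take $p=s$ and $\lambda=1$ for the first inequality, and let $\lambda\to\infty$ for the second. This gives Assumption 4.3 with $3r$ in place of $r$. The $pp$ block gives $d'\le2\kappa r$, so that assumption also forces $d'=O(r)$ for fixed $\kappa$.

Parts (i) and (ii) of the next lemma are known up to constants [10, 11]. Part (iii) shows that the trace bound, unlike the norm bound, grows with $\lambda$.

**Lemma 4.4.** Under Assumptions 4.1 and 4.3, for $\lambda\ge2\kappa$ the function $\Psi$ is $C^2$ and:

(i) $\Phi-\kappa/\lambda\le\Psi\le\Phi$ and $\|\nabla\Psi-\nabla\Phi\|\le3\kappa^3/\lambda$;

(ii) $\|\nabla^2\Psi\|\le L:=16\kappa^3$;

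(iii) $\operatorname{tr}\nabla^2\Psi\le r+r\kappa^a\lambda^{1-a}+28\kappa^3d'$.

**Theorem 4.5 (upper bound).** Let Assumptions 4.1 and 4.3 hold, let $0<\epsilon\le\min\{1,\Delta\}$, and put
$$d_\epsilon=\min\{d,\ d'+r\epsilon^{a-1}\}.$$
With the parameters in (4), Algorithm 1 satisfies
$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le\epsilon^2,\qquad \mathbb E\big[g(\hat\theta,\hat s)-\min_pg(\hat\theta,p)\big]\le\epsilon^2.$$
The number of function values is
$$O\Big(d_\epsilon\,\frac{\kappa^3\Delta}{\epsilon^2}\Big(1+\frac{\kappa^{6-4b}\sigma^2}{\epsilon^{4-2b}}\Big)\Big),$$
and the number of adapter gradients is
$$O\Big(\frac{\kappa^3\Delta}{\epsilon^2}\Big(\kappa\log\frac{\kappa R_0(r+d')}{\epsilon}+\frac{\kappa^{8-2b}\sigma^2}{\epsilon^{4-2b}}\Big)\Big).$$

**Theorem 4.6 (lower bound).** There is an absolute constant $C$ with the following property. Let $r\ge1$, $\sigma\ge0$, $\Delta>0$, $\epsilon\in(0,1]$ and
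$$k=\big\lceil C\log\big((2+\Delta)(1+\sigma)r/\epsilon\big)\big\rceil.$$
Suppose $\epsilon\le k^{-C}\min\{1,\sqrt\Delta\}$ and $d\ge4k^2$. Consider the problems satisfying Assumptions 4.1 and 4.3 with $d'=1$, $\kappa=4$, $R_0=1$ and $\bar L=1+\sigma\epsilon^{b-1}$. If a randomized algorithm makes at most $Q$ queries and returns an $\epsilon$-stationary point on every such problem, then
$$Q\ \ge\ k^{-C}\,\min\{d,r\epsilon^{a-1}\}\,\frac{\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^{4-2b}}\Big).$$

**Remark 4.7.** To compare with (1), take $a=b=0$, fix $\sigma>0$, and use the same $\lambda=\Theta(\kappa^3/\epsilon)$ in both analyses. Then $\ell=\Theta(\lambda)$ and $\sigma_G=\Theta(\lambda\sigma)$. For small $\epsilon$ our total is $O(r\ell\Delta\sigma_G^2\epsilon^{-4})$. The proof in [1] gives this quantity times $\kappa^2\log(\kappa/\epsilon)$. Theorem 4.6 shows that the factor $\ell$, which (1) suppresses, is necessary under bounded variance.

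## 5 Conclusions

For a fixed condition number and adapter dimension $O(r)$, the query complexity of ZO-FO bilevel optimization is
$$\tilde\Theta\Big(\min\{d,r\epsilon^{a-1}\}\,\Delta\epsilon^{-2}\big(1+\sigma^2\epsilon^{2b-4}\big)\Big).$$
A low effective rank does remove the ambient dimension. However, the hyperobjective can have effective rank of order $r/\epsilon$, and no algorithm avoids that cost without further regularity of the trace.

## References

[1] R. Shirkavand, P. Yu, Q. He, H. Huang. Bilevel ZOFO: Efficient LLM fine-tuning and meta-training. NeurIPS 2025; arXiv:2502.03604.

[2] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS 2023.

[3] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.

[4] S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.

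[5] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.

[6] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[7] A. Aghasi, J. Kwon, S. Ghadimi. Optimal zeroth-order bilevel optimization. arXiv:2510.03646.

[8] M. Rando, S. Vaiter. ZOBA: An efficient single-loop zeroth-order bilevel optimization algorithm. arXiv:2601.21836.

[9] Z. Lu, S. Mei. First-order penalty methods for bilevel optimization. arXiv:2301.01716.

[10] J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML 2023.

[11] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. JMLR, 2025.

[12] J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101.

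[13] Y. Yang, P. Xiao, K. Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. NeurIPS 2023.

[14] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

[15] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[16] H. Zhang et al. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633.

[17] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[18] W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

## Limitations

We do not claim optimal dependence on $\kappa$, and the lower bound loses a power of a logarithm. As in [1], the lower level is strongly convex and the finite-difference radius shrinks with $d$. We report no experiments.

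## A Proofs

### A.1 Proof of Lemma 4.4

Fix $\theta$ and omit it from the notation. The map $v\mapsto\mathcal G_p(s,v)$ is the gradient of
$$\langle\nabla_pf(s)-\lambda\nabla_pg(s),v\rangle+\lambda^2g(s+v/\lambda),$$
which is $1$-smooth and $1/\kappa$-strongly convex. Let $\bar v(s)$ be its minimizer on $\{\|v\|\le\kappa\}$. Strong convexity and the optimality condition give
$$\|v-\bar v(s)\|\le\kappa\|\mathcal G_p(s,v)\|\qquad\text{whenever }\|v\|\le\kappa.\tag{2}$$

**Lemma A.1.** For all $s,v$,
$$\|\mathcal G_\theta(s,v)-\nabla\Phi\|\le\|v-\bar v(s)\|+4\kappa^2\|s-p^*\|+\kappa^3/\lambda.$$

*Proof.* Let $v^*=-[\nabla^2_{pp}g(p^*)]^{-1}\nabla_pf(p^*)$, so that $\|v^*\|\le\kappa$. Implicit differentiation gives $(\nabla\Phi,0)=\nabla f(p^*)+\nabla^2g(p^*)(0,v^*)$. Also
$$\mathcal G(s,v)=\nabla f(s)+\int_0^1\nabla^2g(s+xv/\lambda)(0,v)\,dx .$$
Hence
$$\|\mathcal G(s,v^*)-(\nabla\Phi,0)\|\le\beta:=2\kappa\|s-p^*\|+\kappa^2/(2\lambda).$$
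By (2), $\|v^*-\bar v(s)\|\le\kappa\beta$. Since $\mathcal G$ is $1$-Lipschitz in $v$, the error is at most $\|v-\bar v(s)\|+2\kappa\beta$. ∎

*Proof of Lemma 4.4.* Let $p_\lambda$ minimize $g+f/\lambda$, which is $1/(2\kappa)$-strongly convex. Since $\|\nabla_pg(p_\lambda)\|\le1/\lambda$, we have $\|p_\lambda-p^*\|\le\kappa/\lambda$. Thus $\Phi\ge\Psi\ge f(p_\lambda)\ge\Phi-\kappa/\lambda$.

Put $v_\lambda=\lambda(p_\lambda-p^*)$. By the envelope theorem,
$$(\nabla\Psi,0)=\nabla f(p_\lambda)+\lambda[\nabla g(p_\lambda)-\nabla g(p^*)].$$
This is within $\kappa/\lambda$ of $\mathcal G(p^*,v_\lambda)$, so (2) gives $\|v_\lambda-\bar v(p^*)\|\le\kappa^2/\lambda$. Lemma A.1 now yields $\|\nabla\Psi-\nabla\Phi\|\le(\kappa+\kappa^2+\kappa^3)/\lambda$, proving (i).

Let $A=\nabla^2(g+f/\lambda)(p_\lambda)$ and $A'=\nabla^2g(p^*)$. By the implicit function theorem, $\Psi$ is $C^2$ and
$$\nabla^2\Psi=\lambda(A-A')_{\theta\theta}-\lambda\big(A_{\theta p}A_{pp}^{-1}A_{p\theta}-A'_{\theta p}(A'_{pp})^{-1}A'_{p\theta}\big).$$
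We have $\lambda\|A-A'\|\le2\kappa$. So the first term has norm at most $2\kappa$, and by Assumption 4.3 its trace is at most $r+\lambda r(\kappa/\lambda)^a$.

For the second term, replace one factor at a time, using $\|A\|\le3/2$, $\|A'\|\le1$, $\|A_{pp}^{-1}\|\le2\kappa$ and $\|(A'_{pp})^{-1}\|\le\kappa$. Its norm is at most $2\kappa(3\kappa+3\kappa^2+\kappa)\le14\kappa^3$. Its rank is at most $2d'$. This proves (ii) and (iii). ∎

### A.2 Proof of Theorem 4.5

We first analyze one step with exact directional derivatives.

**Lemma A.2.** Suppose $\operatorname{tr}\nabla^2\Psi\le LN$. Fix $\theta,q$ and let $X=\frac1N\sum_i\langle q,z_i\rangle z_i$. Then
$$\mathbb E\Psi(\theta-\zeta X)\le\Psi(\theta)-\zeta\langle\nabla\Psi(\theta),q\rangle+\tfrac52L\zeta^2\|q\|^2,$$
$$\mathbb E\|p^*(\theta-\zeta X)-p^*(\theta)\|^2\le18\kappa^2(r+d')\zeta^2\|q\|^2.$$

*Proof.* Assume $q\ne0$, and split each $z_i$ along $q$ and $q^\perp$. Then $\theta-\zeta X$ has the law of $\theta'+hz$, where
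$$\theta'=\theta-\zeta\omega q,\qquad h^2=\zeta^2\|q\|^2\omega/N,\qquad\omega\sim\chi^2_N/N,$$
and $z$ is an independent standard Gaussian in $q^\perp$. Note that $\mathbb E\omega=1$ and $\mathbb E\omega^2\le3$. For a $C^2$ function $\varphi$ with bounded Hessian, the heat equation gives
$$\mathbb E_z\varphi(\theta'+hz)-\varphi(\theta')=\frac12\int_0^{h^2}\mathbb E_z\operatorname{tr}_\perp\nabla^2\varphi(\theta'+\sqrt x\,z)\,dx.\tag{3}$$
Here $\operatorname{tr}_\perp$ is the trace on $q^\perp$. It differs from the full trace by at most $\|\nabla^2\varphi\|$.

For $\varphi=\Psi$, the right side of (3) has mean at most $L(N+1)\mathbb Eh^2/2\le L\zeta^2\|q\|^2$. Smoothness gives $\mathbb E\Psi(\theta')\le\Psi(\theta)-\zeta\langle\nabla\Psi(\theta),q\rangle+\frac32L\zeta^2\|q\|^2$. Adding proves the first claim.

For the second claim, condition on $\omega$ and put $o(p)=\mathbb E_zg(\theta'+hz,p)-g(\theta',p)$. By (3) and Assumption 4.3, $\sup o-\inf o\le h^2(r+2)/2$. Since $o$ is $2$-smooth,
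$$\|\nabla o\|^2\le4(o-\inf o)\le6rh^2.$$
At $p=p^*(\theta')$, the vector $\nabla_pg(\theta'+hz,p)$ has mean $\nabla o(p)$. Its total variance is at most $d'h^2$ by the Gaussian Poincaré inequality. Strong convexity therefore gives
$$\mathbb E_z\|p^*(\theta'+hz)-p^*(\theta')\|^2\le\kappa^2(d'+6r)h^2.$$
Finally, $p^*$ is $\kappa$-Lipschitz, so $\mathbb E\|p^*(\theta')-p^*(\theta)\|^2\le3\kappa^2\zeta^2\|q\|^2$. Combining the two bounds proves the claim. ∎

**Lemma A.3.** Run projected SGD, with the schedule of Section 3.2, on a $1$-smooth and $1/\kappa$-strongly convex function. Let $\bar x$ be its constrained minimizer, and let the gradient variance be at most $V$. With $\varrho=e^{-2T_0/\kappa}$,
$$\mathbb E\|x_{\rm out}-\bar x\|^2\le\varrho\|x_{\rm in}-\bar x\|^2+\kappa^2V/T_1.$$

*Proof.* A step of size $\eta\le1$ changes the mean squared error $E$ to at most $(1-\eta/\kappa)^2E+\eta^2V$. The first phase therefore ends with error $E_0\le\varrho\|x_{\rm in}-\bar x\|^2+\kappa V$. In the second phase,
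$$(\kappa+t)^2E_t\le(\kappa+t-1)^2E_{t-1}+\kappa^2V.$$
Summing over $t$ gives the bound. ∎

*Proof of Theorem 4.5.* Put $\bar\epsilon=\epsilon/10$ and choose
$$\begin{gathered}\lambda=\frac{4\kappa^3}{\bar\epsilon},\quad\zeta=\frac1{14L},\quad N=\lceil3d_\epsilon\rceil,\quad\alpha=\frac{\bar\epsilon}{6\lambda\bar Ld^2},\quad K=\Big\lceil\frac{4\Delta}{\zeta\bar\epsilon^2}\Big\rceil,\\ V=10\sigma^2\kappa^{2b}\lambda^{2-2b},\qquad B=1+\lceil V/\bar\epsilon^2\rceil,\\ T_0=\Big\lceil\frac\kappa2\log\frac{1000\kappa^4R_0^2(r+d')}{\bar\epsilon^2}\Big\rceil,\qquad T_1=1+\Big\lceil\frac{200\kappa^6\sigma^2+\kappa^2V}{\bar\epsilon^2}\Big\rceil.\end{gathered}\tag{4}$$
Lemma 4.4 gives $\operatorname{tr}\nabla^2\Psi\le\min\{Ld,\,41\kappa^3(d'+r\epsilon^{a-1})\}\le LN$, so Lemma A.2 applies.

*Gradient error.* For $\|v\|\le\kappa$, the variance of $\mathcal G(\theta,s,v;\xi)$ is at most $2\sigma^2+8\lambda^2\sigma^2(\kappa/\lambda)^{2b}\le V$. Write
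$$q_k=\nabla\hat G(\theta^k),\qquad E_k=48\kappa^4\,\mathbb E\|s^k-p^*(\theta^k)\|^2.$$
Lemma A.3 gives $\mathbb E\|v^k-\bar v(s^k)\|^2\le2\bar\epsilon^2$. By Lemmas A.1 and 4.4(i),
$$\mathbb E\|q_k-\nabla\Psi(\theta^k)\|^2\le V/B+6\bar\epsilon^2+E_k+3(4\kappa^3/\lambda)^2\le10\bar\epsilon^2+E_k.\tag{5}$$

*Descent.* Condition on everything before the $z_i$ are drawn. Write $\theta^{k+1}=\theta^k-\zeta X+Y$, with $X$ as in Lemma A.2 for $q=q_k$. The function $\hat G$ is $3\lambda\bar L$-smooth, so
$$\|Y\|\le\tfrac32\zeta\lambda\bar L\alpha\cdot\frac1N\sum_i\|z_i\|^3.$$
Since $\mathbb E\|z_i\|^6\le15d^3$, we get $\mathbb E\|Y\|^2\le\zeta^2\bar\epsilon^2/d$. Also $\mathbb E\|X\|^2\le3d\|q_k\|^2$. By smoothness and Cauchy–Schwarz, adding $Y$ increases the mean of $\Psi$ by at most
$$\zeta\bar\epsilon\|\nabla\Psi(\theta^k)\|+L\zeta^2\|q_k\|^2+\tfrac32L\zeta^2\bar\epsilon^2.$$
Combine this with Lemma A.2, the identity $-2\langle x,y\rangle=\|x-y\|^2-\|x\|^2-\|y\|^2$, and (5). The result is
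$$\mathbb E\Psi(\theta^{k+1})\le\mathbb E\Psi(\theta^k)-\frac\zeta4\mathbb E\big(\|\nabla\Psi(\theta^k)\|^2+\|q_k\|^2\big)+\frac\zeta2E_k+7\zeta\bar\epsilon^2.\tag{6}$$

*Tracking.* By Lemma A.2, the bound on $Y$, and $\kappa\zeta\le1/224$,
$$\mathbb E\|s^k-p^*(\theta^{k+1})\|^2\le3\Big(\frac{E_k}{48\kappa^4}+(r+d')\mathbb E\|q_k\|^2+\bar\epsilon^2\Big).$$
Lemma A.3 and (4) then give $E_0\le\bar\epsilon^2/2$ and
$$E_{k+1}\le\tfrac12E_k+\tfrac18\mathbb E\|q_k\|^2+\tfrac12\bar\epsilon^2.$$
Hence $\sum_{k<K}E_k\le K\bar\epsilon^2+\frac14\sum_{k<K}\mathbb E\|q_k\|^2$.

*Conclusion.* By Lemma 4.4(i), $\Psi(0)-\inf\Psi\le2\Delta$. Summing (6) yields
$$\frac1K\sum_{k<K}\mathbb E\Big(\|\nabla\Psi(\theta^k)\|^2+\tfrac12\|q_k\|^2\Big)\le\frac{8\Delta}{\zeta K}+30\bar\epsilon^2\le32\bar\epsilon^2.$$
So $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le66\bar\epsilon^2\le\epsilon^2$. The average of the $E_k$ is at most $17\bar\epsilon^2$, which gives the lower-level guarantee by smoothness of $g$. The algorithm uses $6KNB$ values and $4K(T_0+T_1)$ gradients. Substituting (4) gives the stated counts. ∎

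### A.3 Proof of Theorem 4.6

The hard objective is a staircase with $S$ stages, each of which requires a secret key. The staircase depends on few coordinates, so its Hessian trace is small. A bounded perturbation reveals the next key, but only near stationary points of a Gaussian field in $D$ further coordinates. The lower level then produces this perturbation using a Hessian trace of only about $\epsilon D$.

Auxiliary notation in this subsection is local. The integer $k$ exceeds a large absolute constant, and every exponent in $k^{O(1)}$ is absolute. Let $S=2^J$ with $1\le J<k$, and let $k^2\le D\le2^k$.

#### A.3.1 The staircase

For $1\le m\le S$, let $2^{\nu(m)}$ be the largest power of two dividing $m$, and put $m^\pm=m\pm2^{\nu(m)}$. The *ancestors* of $m$ are $m,m^-,m^{--},\dots,0$. An index $l\ge1$ is an ancestor of $m$ exactly when $l\le m<l^+$. Also, $m^-$ is an ancestor of $m-1$.

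Set $t_0=0$, $L_m=12\cdot2^{\nu(m)}$ and $t_m=t_{m-1}+L_m$. Counting the indices in $(m^-,m]$ by their value of $\nu$ gives
$$t_m-t_{m^-}=(1+\nu(m)/2)L_m.\tag{7}$$

The variables are a clock $t\in\mathbb R$ and registers $u=(u_0,\dots,u_J)$ with $u_j\in\mathbb R^k$. The keys are $e_1,\dots,e_S\in\{\pm1\}^k$. We say that $u$ *holds* key $m$ if $e_{m,i}u_{\nu(m),i}>0$ for all $i$. Put $M_0=+\infty$, $A_0=0$, and
$$\begin{aligned}Z_m&=\min_ie_{m,i}u_{\nu(m),i}-1,\\ M_m&=\min\{M_{m^-},\ t_{m^-}+Z_m\},\\ A_m&=\max\{A_{m^-},\ \min\{t_m,M_m\}\}.\end{aligned}$$

With $\Lambda=5k$, the *box* at time $t$ is given by $|u_{j,i}|\le\rho_j(t)$, where
$$\rho_j(t)=4+\Lambda\operatorname{dist}\big(t,\{t_{m-1}:m\le S,\ \nu(m)=j\}\big).$$

Stage $m$ is the interval $[t_{m-1},t_m]$. On it we define two continuous ramps.

- The ramp $\mu$ falls linearly from $t_{m-1}$ to $t_{m^-}$ during the first third, and is constant afterwards.
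- The ramp $\beta$ is zero during the first third, rises linearly to $2\Lambda(t_m-t_{m^-})$ during the second, and is constant afterwards.

For $t$ in stage $m$ and $u$ in the box, define
$$R(t,u)=\max\Big\{A_{m^-},\ A_{m-1}-\beta,\ \min\{t,\ M_{m^-},\ M_{m-1}+\beta,\ \mu+Z_m\}\Big\}.\tag{8}$$
Set $R=t$ for $t\le0$ and $R=A_S$ for $t\ge t_S$. Then $R\le\min\{t,t_S\}$.

We check continuity. At $t=t_{m-1}$, formula (8) equals $A_{m-1}$. In the last third of the stage it reduces to
$$R=\max\{A_{m^-},\ \min\{t,M_m\}\}.\tag{9}$$
Indeed, $A_{m-1}\le A_{m^-}+t_m-t_{m^-}$, so the second term of (8) is redundant. Moreover, each ancestor $l>m^-$ of $m-1$ has $Z_l\ge-5-\Lambda(t_m-t_{m^-})$ in the box. Hence $t_{l^-}+Z_l+\beta\ge t_m$, and the entry $M_{m-1}+\beta$ is redundant too. At $t=t_m$, formula (9) equals $A_m$, as required.

Let $\Pi_t$ be the projection onto the box, and define
$$U_0(t,u)=t/2-R(t,\Pi_tu)+\|u-\Pi_tu\|_1.$$
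By (7), all slopes are $k^{O(1)}$. Choose $\Gamma=k^{O(1)}$, with $\Gamma\ge\Lambda$, so that $U_0$ and $R(t,\Pi_tu)$ are $\Gamma$-Lipschitz in the sup norm. Let $U$ be the convolution of $U_0$ with a product of copies of a fixed smooth bump density, rescaled to $[-1/(100\Gamma),1/(100\Gamma)]$. Then
$$\|\nabla U\|,\ \|\nabla^2U\|\le k^{O(1)},\qquad U(0)-\inf U\le1+t_S/2\le1+6kS.\tag{10}$$

**Lemma A.4 (later keys are hidden).** For each $m<S$ there is a function $U^{(m)}$, determined by $e_1,\dots,e_m$, such that $U(t,u)=U^{(m)}(t,u)$ whenever $u$ holds no key of index above $m$.

*Proof.* Throughout the convolution cube, after projection, $Z_l\le0$ for all $l>m$. For such $l$,
$$\min\{t_l,M_l\}\le\min\{t_{l^-},M_{l^-}\}\le A_{l^-},$$
so $A_l=A_{l^-}$.

Now consider the third term of (8) in a stage $l>m$. During the first third, $\beta=0$ and this term is at most $\min\{t_{l-1},M_{l-1}\}\le A_{l-1}$. Afterwards it is at most $\min\{t_{l^-},M_{l^-}\}\le A_{l^-}$. So it can be deleted. These simplifications leave a formula involving only $e_1,\dots,e_m$, and its convolution is $U^{(m)}$. ∎

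**Lemma A.5 (small gradients occur only between stages).** Let $c_0=1/(20\Gamma k)$. If $\|\nabla U(t,u)\|\le c_0$, then there is $m\in\{0,\dots,S\}$ such that:

(i) $|t-t_m|<1$;

(ii) if $m\ge1$, then $e_{m,i}u_{\nu(m),i}>2$ for all $i$;

(iii) if $m<S$ and $j=\nu(m+1)$, then some $i$ satisfies $|u_{j,i}|\le\Lambda$ and $e_{m+1,i}\,\partial_{u_{j,i}}U(t,u)\le0$.

*Proof.* We use (9) in the last third of each stage. Following the branches that attain the maxima and minima selects an affine *piece* of $R$, which contains at most one coordinate of $u$. Outside finitely many hyperplanes, the selected piece describes $R(t,\Pi_tu)$ locally. We ignore this null set. Let $\mathcal Q$ be the convolution cube around $(t,u)$. On $\mathcal Q$, each coordinate, each $\rho_j$, and $R(t,\Pi_tu)$ vary by at most $1/50$.

*Step 1: selected coordinates stay away from one side of the box.* Key $l<S$ occurs in the formulas only at times in $[t_{l-1},\,t_{l^+}-L_{l^+}/3]$. The next key in the same register occurs no earlier than $t_{l^+}$. Key $S$ has its own register. Thus at most one key per register occurs on $\mathcal Q$.

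Suppose that, at some point $(t,u)$ of the box, the selected piece contains $u_{j,i}$ through key $l$. We claim that
$$e_{l,i}u_{j,i}\le\rho_j(t)-3.\tag{11}$$
Here $Z_l=e_{l,i}u_{j,i}-1$. In stage $l$, selection implies $Z_l\le t-\mu(t)$. In later stages it implies $Z_l\le t-t_{l^-}$. By (7), both cases give
$$Z_l\le(1+3J/2)(t-t_{l-1})\le\Lambda(t-t_{l-1}).$$
If $l<S$, then $l^-\ge(l^+)^-$, so (7) also gives
$$Z_l\le t_{l^+}-t_{l^-}\le(1+J/2)L_{l^+}\le\Lambda(t_{l^+}-t).$$
The set defining $\rho_j$ has no point strictly between $t_{l-1}$ and $t_{l^+}$. For $l=S$ it consists of $t_{S-1}$ alone. This proves (11).

*Step 2: register derivatives do not cancel.* Where $|u_{j,i}|>\rho_j$, the derivative $\partial_{u_{j,i}}U_0$ equals $\operatorname{sign}u_{j,i}$. Elsewhere it is $0$ or $-e_{l,i}$, and the latter requires (11). Since $\mathcal Q$ is small, this derivative cannot take both signs on $\mathcal Q$.

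Call a point *flat* if $\nabla_uU_0=0$ there. Under the convolution density,
$$\Pr(\text{not flat})\le\mathbb E\|\nabla_uU_0\|_1=\|\nabla_uU\|_1\le kc_0=\frac1{20\Gamma}.$$

*Step 3: two kinds of flat point occur.* A flat point lies inside the box. Its piece is either $t$, in which case $\partial_tU_0=-1/2$, or has the form $t_l$ or $t_l-\beta$, in which case $\partial_tU_0\ge1/2$. If only one kind had positive probability, then
$$|\partial_tU|\ge\tfrac12\cdot\tfrac{19}{20}-\tfrac1{20}>c_0.$$
So both kinds occur in $\mathcal Q$.

Let $(t',u')$ be a flat point of the second kind. Comparison with a point of the first kind gives $R(t',u')\ge t'-1/25$. We have $t'>0$; let $m$ be the largest index with $t_m<t'$. The selected piece is at most $t_m$, so $t'\le t_m+1/25$. This gives (i). It also shows that $\beta(t')=0$ when $m<S$, and that the piece is $t_m$ itself.

Consequently $M_m(u')>t_m$. For $m\ge1$ this gives $Z_m(u')>12$, and (ii) follows.

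If $m<S$, the third term of (8) in stage $m+1$ is at most $R(t',u')=t_m$. Its first three entries exceed $t_m$. Hence
$$Z_{m+1}(u')\le t_m-\mu(t')\le\Lambda(t'-t_m)=\rho_j(t')-4.$$
Choose $i$ attaining the minimum in $Z_{m+1}(u')$. No point of $\mathcal Q$ has $e_{m+1,i}u_{j,i}>\rho_j$, so Step 2 gives the sign in (iii). Finally, $|u_{j,i}|\le4+\Lambda/25+1/50\le\Lambda$. ∎

#### A.3.2 The Gaussian field

For $w\in\mathbb R^D$ and $y\in\mathbb R^{2^D}$, define
$$\Xi(w)=\bigotimes_{i=1}^D(\cos w_i,\sin w_i),\qquad F_y(w)=D^{-1/2}\langle y,\Xi(w)\rangle.$$
The vectors $\partial_1\Xi(w),\dots,\partial_D\Xi(w)$ are orthonormal. Call $y$ *regular* if $\sup_w\|\nabla^jF_y(w)\|\le k$ for $0\le j\le4$.

**Lemma A.6.** A standard Gaussian $y$ is regular with probability at least $1-e^{-D}$.

*Proof.* For a uniform sign vector $\varepsilon$, we have $\langle\Xi(w),\Xi(w')\rangle=\mathbb E\cos\langle\varepsilon,w-w'\rangle$. So for a unit vector $v$ and $j\le4$, the Gaussian variable $\phi(w,v)=\nabla^jF_y(w)[v,\dots,v]$ has variance $\mathbb E\langle\varepsilon,v\rangle^{2j}/D\le105/D$.

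Differentiating $\phi$ in $w_i$ shifts $w_i$ by $\pi/2$. Hence $|\partial_{w_i}\phi|\le\sup_w|\phi|$. A periodic grid of spacing at most $1/D$, with at most $(7D)^D$ points, therefore captures half of the supremum over $w$.

The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal. So a $1/8$-net of the sphere, with at most $17^D$ points, captures half of that norm. A union bound shows that $y$ is irregular with probability at most
$$10(119D)^De^{-Dk^2/3360}.$$
This is at most $e^{-D}$, because $D\le2^k$ and $k$ is large. ∎

**Lemma A.7.** Let $y,\xi^1,\xi^2,\dots$ be independent standard Gaussian vectors, and let $\tau\ge0$. Suppose an algorithm adaptively observes at most $H\le D(1+\tau^2)/8$ values $F_{y+\tau\xi^\iota}(w)$, choosing $w$ and the index $\iota$ each time. Then any point $\hat w$ it outputs satisfies
$$\Pr\big(\|\nabla F_y(\hat w)\|\le1/4\big)\le e^{-D/10}.$$

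*Proof.* Condition on the algorithm's randomness and its observations. Each measurement is linear and is determined by the earlier answers. By induction, the conditional law is the Gaussian law obtained by treating the realized measurements as fixed in advance.

Let $\Pi_\iota$ project onto the span of the vectors $\Xi(w)$ queried with index $\iota$. The ranks of these projections sum to at most $H$. For $\tau>0$, the conditional covariance of $y$ is
$$\Sigma=\Big(I+\tau^{-2}\sum_\iota\Pi_\iota\Big)^{-1}.$$
Hence $\operatorname{tr}(I-\Sigma)\le\min\{H,H/\tau^2\}\le D/4$. For $\tau=0$, the matrix $I-\Sigma$ is a projection of rank at most $H$, and the same bound holds.

By orthonormality, $G=\sqrt D\,\nabla F_y(\hat w)$ has conditional covariance $\Sigma'\preceq I$ with $\operatorname{tr}(I-\Sigma')\le D/4$. At least $D/2$ eigenvalues of $\Sigma'$ are therefore at least $1/2$. Whatever the mean of $G$,
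$$\mathbb Ee^{-\|G\|^2}\le\det(I+2\Sigma')^{-1/2}\le2^{-D/4}.$$
Markov's inequality bounds the required probability by $e^{D/16}2^{-D/4}\le e^{-D/10}$. ∎

#### A.3.3 The hard instance

We use the following smooth functions, all built from fixed one-dimensional cutoffs.

- The function $\psi$ has compact support, and $\psi(x)=x$ on $[-1,1]$.
- The gate $q_y(w)$ is a function of $\|\nabla F_y(w)\|^2$. It equals $1$ when $\|\nabla F_y\|\le1/8$ and $0$ when $\|\nabla F_y\|\ge1/4$.
- The cutoff is $\chi_m(t,u)=\chi(t-t_m)\prod_i\vartheta(e_{m,i}u_{\nu(m),i})$, with the product omitted for $m=0$. Here $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$, while $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=1$ on $[1,\infty)$.
- The push toward the next key is $\omega_m(u)=\sum_i\psi(e_{m+1,i}u_{\nu(m+1),i}/\Lambda)$.

Fix regular $y_0,\dots,y_{S-1}$. A sample $\xi=(\xi_0,\dots,\xi_{S-1})$ consists of independent standard Gaussian vectors, each replaced by zero if it is irregular. By symmetry, $\mathbb E\xi=0$. For $x=(t,u,w)$ and $\gamma\in(0,1]$, put
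$$P(x)=\sum_{m<S}\chi_m\big(F_{y_m}-\gamma\,q_{y_m}\omega_m\big),\qquad E_\xi(x)=\sum_{m<S}\chi_mF_{\xi_m}.$$

The $\chi_m$ have disjoint supports. So there is $\Gamma_1=k^{O(1)}$, at least $1$ and independent of $\gamma$, that bounds:

- the derivatives of orders $0$ to $3$ of $P$, $\psi(p)P(x)$ and $\psi(p)E_\xi(x)$;
- the quantities $\|\nabla^2U\|$ and $|\omega_m|\,\|\nabla q_{y_m}\|$.

Set $\gamma=c_0/(100k^2\Gamma_1)$ and $W=U+\gamma P$.

**Lemma A.8.** If $u$ does not hold key $S$, then $\|\nabla W(x)\|\ge\gamma^2/\Lambda$.

*Proof.* If $\|\nabla U\|>c_0$, then $\|\nabla W\|\ge c_0/2$. Otherwise Lemma A.5 gives an index $m<S$ with $\chi_m=1$ near $x$.

If $\|\nabla F_{y_m}(w)\|\ge1/8$, then $\|\nabla_wW\|\ge\gamma(1/8-\gamma\Gamma_1)\ge\gamma/16$. If not, then $q_{y_m}(w)=1$, and the coordinate in Lemma A.5(iii) satisfies $e_{m+1,i}\,\partial_{u_{j,i}}W\le-\gamma^2/\Lambda$. ∎

Now take $k$ as in Theorem 4.6 and set
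$$\delta=\frac{4\Lambda\epsilon}{\gamma^3},\qquad\tau=\sigma\delta^{b-2},\qquad D=\max\Big\{k^2,\Big\lfloor\tfrac12\min\{d,r\delta^{a-1}\}\Big\rfloor\Big\}.$$
Let $S$ be the largest power of two not exceeding $\Delta/\delta^2$, and let $H=\lfloor D(1+\tau^2)/8\rfloor$.

The numbers $\Gamma,\Gamma_1,\gamma$ depend only on $k$, and $\epsilon\le\delta\le k^{O(1)}\epsilon$. For large $C$, the hypothesis on $\epsilon$ gives $\delta\le1$ and $S\ge2$. With $Z=(2+\Delta)(1+\sigma)r/\epsilon$, we have $S\le Z^2$, $D\le k^2Z$ and $H\le k^2Z^5$. Hence, for large $C$,
$$J<k,\qquad D\le2^k,\qquad3S^2H\,2^{-k}\le1/2.\tag{12}$$

The variable $x$ has at most $2k^2+D\le\min\{d,\ 3k^2r\delta^{a-1}\}$ coordinates. Pad it with unused coordinates to dimension $d$, and define
$$\begin{aligned}f(\theta,p;\xi)&=p+\gamma\delta^2U(\theta/\delta),\\ g(\theta,p;\xi)&=\tfrac14p^2-\tfrac12\gamma^2\delta^3\,\psi(p/\delta)\,(P+\tau E_\xi)(\theta/\delta).\end{aligned}$$

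**Lemma A.9.** This problem belongs to the class in Theorem 4.6, and $\Phi(\theta)=\gamma\delta^2W(\theta/\delta)$.

*Proof.* For $j\le3$, the $j$th derivative of $g-p^2/4$ has norm at most $\delta^{3-j}/(100k^2)$. Also $\|\nabla^2f\|\le1/(100k^2)$ and $\partial_pf=1$. This gives the smoothness conditions and strong convexity with $\kappa=4$.

The point $\gamma^2\delta^2P(\theta/\delta)$ lies in $(-\delta,\delta)$, where $\psi(p/\delta)=p/\delta$. It solves $\partial_pg=0$, so it is $p^*(\theta)$. The formula for $\Phi$ follows. By (10), the initial gap is at most $\gamma\delta^2(2+6kS)\le\delta^2S\le\Delta$.

The Hessian of $f$ is supported on at most $2k^2$ coordinates, so its trace is at most $1$. The trace difference for $g$ in Assumption 4.3 is at most
$$3k^2r\delta^{a-1}\cdot\frac{\min\{2\delta,|p-p'|\}}{100k^2}\le r\min\{1,|p-p'|\}^a.$$

Finally, the gradient noise has norm at most $\tau\delta^2/2\le\sigma$ and is $\tau\delta$-Lipschitz. Therefore
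$$\|n_\xi(\theta,p)-n_\xi(\theta,p')\|\le\tau\delta\min\{\delta,|p-p'|\}\le\sigma|p-p'|^b.$$
Every sample has smoothness constant at most $1+\tau\delta\le1+\sigma\epsilon^{b-1}$. ∎

These instances also satisfy the effective-rank assumption of [1] with parameter $12r$. Indeed, the same estimates bound the trace norm of $\nabla^2G_\lambda$ by $3\lambda r$ for $\lambda\ge1$, while its positive part has norm at least $\lambda/4$.

#### A.3.4 Counting queries

*Proof of Theorem 4.6.* Suppose $Q<SH$, and count the output as one further query. Draw the keys uniformly and the $y_m$ as standard Gaussians, all independently. Number the samples in order of first use, so that only $\xi^1,\dots,\xi^Q$ matter. The answer to a query at $(\theta,p)=(\delta x,p)$ with sample $\xi^\iota$ is determined by $p$ and the two numbers
$$U(t,u),\qquad(P+\tau E_{\xi^\iota})(x).$$

Divide the queries into consecutive blocks of length $H$, numbered $m=0,\dots,S-1$. Define a simulated oracle that uses the Gaussian samples without truncation. In block $m$ it replaces the two numbers by $U^{(m)}(t,u)$ and
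$$\sum_{l<m}\chi_l\big(F_{y_l+\tau\xi^\iota_l}-\gamma q_{y_l}\omega_l\big)+\chi_mF_{y_m+\tau\xi_m^\iota}.$$
Consider three bad events in the simulated run.

1. *A query in block $m$ holds a key of index above $m$.* The query is independent of those keys, so this has probability at most $S2^{-k}$ per query.
2. *A query in block $m$ has $\|\nabla F_{y_m}(w)\|\le1/4$.* Condition on the keys and on all Gaussian vectors of index below $m$. The query then depends on $y_m$ only through fewer than $H$ observations of the kind in Lemma A.7. So this has probability at most $e^{-D/10}$ per query.
3. *One of the at most $S^2H$ relevant Gaussian vectors is irregular.* By Lemma A.6, this has probability at most $S^2He^{-D}$.

Since $D\ge k^2\ge10k$, their union has probability at most $3S^2H2^{-k}\le1/2$, by (12).

Suppose no bad event occurs. At a query in block $m$, Lemma A.4 gives $U=U^{(m)}$. Moreover $\chi_l=0$ for $l>m$, the gate $q_{y_m}$ vanishes, and no sample is truncated. By induction on the queries, the real and simulated runs coincide. In particular, the output does not hold key $S$. Lemmas A.8 and A.9 then give
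$$\|\nabla\Phi(\hat\theta)\|\ge\gamma^3\delta/\Lambda=4\epsilon.$$

By averaging, some fixed choice of keys and regular $y_m$ makes this inequality hold with probability at least $1/2$. On that instance $\mathbb E\|\nabla\Phi(\hat\theta)\|\ge2\epsilon$, so the output is not $\epsilon$-stationary.

A successful algorithm must therefore satisfy
$$Q\ge SH\ge\frac{\Delta}{2\delta^2}\cdot\frac{D\,(1+\sigma^2\delta^{2b-4})}{16}.$$
Since $D\ge\frac14\min\{d,r\delta^{a-1}\}$ and $\delta\le k^{O(1)}\epsilon$, this is the claimed bound. ∎
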